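# A short proof of the asymptotic normality of least trimmed squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator fits a regression model to the part of the sample that the model describes best. Čížek (2004) derived its first-order representation and asymptotic normality in nonlinear regression with β-mixing regressors. We give a short, elementary proof of this theorem under weaker assumptions. The normal equations are linearized at an arbitrary consistent estimator, which yields the rate of convergence and the limit distribution together. The only limit theorems used are the weak law of large numbers and the martingale central limit theorem.

*Keywords:* least trimmed squares, nonlinear regression, asymptotic linearity

*JEL codes:* C13, C20

## 1 Introduction

A few gross errors can ruin a least squares fit. The least trimmed squares (LTS) estimator of Rousseeuw (1984, 1985) avoids this by adding up only the smallest squared residuals. The price is that the set of retained observations depends on the parameter and on the whole sample. Observations that enter or leave this set make the normal equations jump, and the jumps affect the asymptotic variance.

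The limit distribution of LTS was found by Butler (1982) for the location model. Hössjer (1994) and, in a three-part paper, Víšek (2006) treated linear regression. Čížek (2004, Theorem 4.3; journal version 2006) covered nonlinear regression with β-mixing regressors, and later extended the theory to general trimmed estimators (Čížek, 2008). For linear regression with independent data, Zuo (2023) proposed a more concise argument based on empirical processes. The Hessian used there (Lemma 2.2 and Theorem 3.2 of the cited version) omits the contribution of the jumps. The resulting variance thus has $\lambda$ in place of the constant $C_\lambda$ below and differs from Čížek's. Related estimators in linear time-series models have been analyzed through marked and weighted empirical processes of residuals (Johansen and Nielsen, 2016; Berenguer-Rico, Johansen, and Nielsen, 2019).

Our purpose is to prove Čížek's theorem by simple means. The original proof rests on nine auxiliary lemmas and corollaries, mostly about ordered residuals, on Vapnik–Červonenkis (VC) classes, and on the uniform central limit theorem of Arcones and Yu (1994). It linearizes the normal equations only within distance $O(n^{-1/2})$ of the true parameter, so the rate of convergence needs its own proof. We linearize them at any consistent estimator. To do so, we round the size of the estimation error up to the grid $2^jn^{-1/2}$, $j\ge0$. At scale $\rho$, the normalized count of observations that cross a trimming boundary has a martingale part with variance of order $1/(n\rho)$. The sum of these variances over the whole grid tends to zero, so the scale may depend on the data. The direction of the error is handled by a finite net that does not depend on $n$. The same count also controls the trimming threshold. No chaining, entropy bound, or uniform theory of order statistics is needed.

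The ingredients are classical. Chebyshev's inequality on geometrically growing scales is the idea behind Lemma 3 of Huber (1967), and our Lemmas A.2 and A.3 are a reduced, martingale form of that argument. Enclosing residual indicators between finitely many monotone bounds is familiar from Bickel (1975), and centering them conditionally from Koul and Ossiander (1994). Consistency is proved by the method of Wald (1949). The plan of deriving normality from the linearity of the normal equations is that of Čížek and Víšek. Our contribution is to combine these devices into a brief proof of the full theorem.

Section 2 introduces the estimator and the assumptions. Section 3 states the linearization and Section 4 the main theorem. All proofs are in the Appendix.

## 2 Least trimmed squares in nonlinear regression

The data follow the model
$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
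with $x_i\in\mathbb R^k$ and $\beta^0\in B\subset\mathbb R^p$. Write $r_i(\beta)=y_i-h(x_i,\beta)$, and let $r^2_{[1]}(\beta)\le\dots\le r^2_{[n]}(\beta)$ be the ordered squared residuals. An LTS estimator is any measurable choice
$$\hat\beta_n\in\arg\min_{\beta\in B}S_n(\beta),\qquad S_n(\beta)=\sum_{i=1}^{h_n}r^2_{[i]}(\beta).\tag{2}$$
The trimming constants are arbitrary integers with $h_n/n\to\lambda\in(0,1)$, for example $h_n=[\lambda n]$. The untrimmed case is covered in Section 4.1.

### 2.1 Assumptions

Let $F$, $G$, and $G_\beta$ be the distribution functions of $\varepsilon_i$, $\varepsilon_i^2$, and $r_i^2(\beta)$. Put
$$q=\sqrt{G^{-1}(\lambda)},\qquad S(\beta)=\mathsf E\big[r_1^2(\beta)\,I\big(r_1^2(\beta)\le G_\beta^{-1}(\lambda)\big)\big].$$
The gradient of $h$ in $\beta$ is denoted by $\dot h(x,\beta)$. Our conditions carry stars to distinguish them from Assumptions D, H, and I of Čížek (2004).

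**Assumptions D\***

**D\*1** The $x_i$ are identically distributed, and $n^{-1}\sum_{i\le n}\phi(x_i)\to\mathsf E\phi(x_1)$ in probability for each bounded Borel function $\phi$.

**D\*2** Each $\varepsilon_i$ is independent of $\mathcal F_{i-1}=\sigma(x_1,\dots,x_i,\varepsilon_1,\dots,\varepsilon_{i-1})$. The errors have a common distribution, symmetric about zero. The function $F$ is continuous and has a positive continuous derivative $f$ near $q$.

**Assumptions H\***

**H\*1** The function $h$ is Borel. For almost every $x$, it is continuous in $\beta\in B$ and continuously differentiable on a ball $U=\{\beta:\|\beta-\beta^0\|<\delta\}\subset B$, and $\dot h(x,\cdot)$ has a derivative $\ddot h(x)$ at $\beta^0$.

**H\*2** There are functions $L\ge1$ and $K$ with $\mathsf EL^2(x_1)<\infty$ and $\mathsf EK(x_1)<\infty$ such that, for $\beta\in U$,
$$\|\dot h(x,\beta)\|\le L(x),\qquad\|\dot h(x,\beta)-\dot h(x,\beta^0)\|\le K(x)\|\beta-\beta^0\|.$$
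The matrix $Q_h=\mathsf E[\dot h(x_1,\beta^0)\dot h(x_1,\beta^0)^T]$ is nonsingular.

**Assumption I\*** The set $B$ is compact, and $S(\beta)>S(\beta^0)$ for all $\beta\in B\setminus\{\beta^0\}$.

For comparison, Čížek's assumptions include the following, among further requirements.

- (D1) The $x_i$ are β-mixing with coefficients $b_m=O(m^{-\kappa/(\kappa-2)})$ for some $\kappa>2$.
- (D2) The errors are i.i.d., symmetric, and independent of the regressors. They have a density that is positive and continuously differentiable near $\pm q$.
- (H1, H3, H5) The function $h(x,\cdot)$ is continuous on $B$ and twice differentiable on $U$. The envelope $\sup_{\beta\in U}\|\dot h(x_1,\beta)\|$ has a finite $\kappa$th moment, and $Q_h$ is nonsingular.
- (H4) The second derivatives satisfy
$$\sup_{\beta\in U}\max_{i\le n}\|h''_{\beta\beta}(x_i,\beta)\|=O_p(\sqrt n).\tag{3}$$
- (I1, I2) The set $B$ is compact, and $S(\beta)-S(\beta^0)$ has a positive lower bound outside each neighborhood of $\beta^0$.

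We read these conditions as they are used in that paper. The $x_i$ have a common law, as the notation $G_\beta$ and $Q_h$ presupposes, and $U\subset B$. Uniformity over $\beta$ in H4 means (3). Independence of errors and regressors may be understood either for the two whole sequences or in the weaker, sequential sense of D\*2.[^1]

**Proposition 2.1** *Assumptions D, H, and I of Čížek (2004) imply Assumptions D\*, H\*, and I\*.*

*Proof:* See Appendix A. □

### 2.2 Alternative definition

Call a set of $h_n$ indices *optimal at $\beta$* if it selects the $h_n$ smallest values of $|r_i(\beta)|$, with ties broken in any way. We use two well-known descriptions of $S_n$ that avoid ordering. The first underlies the algorithm of Rousseeuw and Van Driessen (2006). The second is the easy half of the variational formula for tail averages (Rockafellar and Uryasev, 2000).

**Lemma 2.2** *For all $\beta\in B$ and $\tau\ge0$,*
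$$S_n(\beta)=\min_{|\mathcal H|=h_n}\sum_{i\in\mathcal H}r_i^2(\beta)\ \ge\ \sum_{i=1}^n\min\{r_i^2(\beta),\tau\}-(n-h_n)\tau.\tag{4}$$
*Under Assumption H\*1, if $\hat\beta_n\in U$ and $\mathcal H_n$ is optimal at $\hat\beta_n$, then*
$$\sum_{i\in\mathcal H_n}r_i(\hat\beta_n)\,\dot h(x_i,\hat\beta_n)=0.\tag{5}$$

*Proof:* See Appendix A. □

By (4), $S_n$ is continuous, so the minimum in (2) is attained on the compact set $B$.

## 3 Asymptotic linearity

Define
$$\psi_i=\varepsilon_i\,I(|\varepsilon_i|\le q)\,\dot h(x_i,\beta^0),\qquad C_\lambda=\lambda-2qf(q).$$
In terms of $g=G'$, we have $C_\lambda=\lambda-2G^{-1}(\lambda)g(G^{-1}(\lambda))$. The following theorem expands the left side of (5). It assumes no rate of convergence, and $\beta_n$ may depend on the sample in any measurable way.

**Theorem 3.1** *Suppose that Assumptions D\* and H\* hold. Let $\beta_n\to\beta^0$ in probability, and let $\mathcal H_n$ be a random index set that is optimal at $\beta_n$. Then*
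$$\frac1n\sum_{i\in\mathcal H_n}r_i(\beta_n)\,\dot h(x_i,\beta_n)=\frac1n\sum_{i=1}^n\psi_i-C_\lambda Q_h(\beta_n-\beta^0)+o_p\big(\|\beta_n-\beta^0\|+n^{-1/2}\big).\tag{6}$$

*Proof:* See Appendix B. □

The term $\lambda$ in $C_\lambda$ comes from least squares on a fixed subsample. Each of the two trimming boundaries contributes $-qf(q)$.

## 4 Consistency and asymptotic normality

Theorem 3.1 applies to LTS as soon as the estimator is known to be consistent. This follows from (4), whose right side is a sum of bounded continuous functions of $\beta$.

**Theorem 4.1** *Under Assumptions D\*, H\*1, and I\*, $\hat\beta_n\to\beta^0$ in probability.*

*Proof:* See Appendix C. □

Equations (5) and (6) now give the main result. By Proposition 2.1, it contains Theorem 4.3 of Čížek (2004).

**Theorem 4.2** *Suppose that Assumptions D\*, H\*, and I\* hold and that $C_\lambda\ne0$. Then*
$$\sqrt n(\hat\beta_n-\beta^0)=C_\lambda^{-1}Q_h^{-1}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\,\dot h(x_i,\beta^0)\,I\big(\varepsilon_i^2\le G^{-1}(\lambda)\big)+o_p(1).\tag{7}$$
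*Moreover, $\sqrt n(\hat\beta_n-\beta^0)$ converges in distribution to $N(0,V_\lambda)$, where*
$$V_\lambda=C_\lambda^{-2}Q_h^{-1}\mathsf{var}(\psi_1)Q_h^{-1}=C_\lambda^{-2}\sigma_\lambda^2Q_h^{-1},\qquad\sigma_\lambda^2=\mathsf E\big[\varepsilon_1^2I\big(\varepsilon_1^2\le G^{-1}(\lambda)\big)\big].$$

*Proof:* See Appendix C. □

### 4.1 Implications

Several of the original assumptions turn out to be unnecessary. We do not use the VC conditions in H3, the uniform density bounds D3, the Lipschitz condition H2, differentiability of $f$, or any moment of the errors. Mixing appears only in Proposition 2.1, and D\*1 holds for every stationary ergodic sequence. In linear regression, Assumptions H\* ask only that $\beta^0$ be interior to $B$ and that $\mathsf E[x_1x_1^T]$ be finite and nonsingular.

Čížek (2004) also mentions the case $\lambda=1$, $h_n=n$, which is nonlinear least squares. Here one sets $q=\infty$, $C_1=1$, and $S(\beta)=\mathsf Er_1^2(\beta)$, and replaces the condition on $f$ by his assumption $\mathsf E\varepsilon_1^2<\infty$. Our proofs cover this case with two changes. In the proof of Theorem 4.1, $S_n(\beta^0)/n\to S(\beta^0)$ directly, and $\tau$ is chosen so large that $\mathsf E\min\{r_1^2(\beta),\tau\}>S(\beta^0)$. In the proof of Theorem 3.1, all weights equal one and only the expansion (16) is needed. Its envelope $2(|\varepsilon|K+L^2)$ is then integrable without trimming.

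## 5 Conclusion

We have proved the asymptotic normality of LTS in nonlinear regression with dependent regressors without empirical process theory. The discontinuity of the normal equations is handled by one variance bound, summed over dyadic scales. The resulting expansion controls the trimming threshold, gives the $\sqrt n$-rate, and identifies the limit law.

## Appendix

Write $z_i=(x_i,\varepsilon_i)$. Under D\*, the $z_i$ have a common law. The symbol $\mathbb P_n$ denotes the average over $i=1,\dots,n$. We drop the index $i$ inside $\mathbb P_n$ and $\mathsf E$, and abbreviate $L_i=L(x_i)$, $\dot h(\beta)=\dot h(x,\beta)$, and $\dot h=\dot h(x,\beta^0)$. Limits of random variables are in probability, so events of vanishing probability, such as $\{\beta_n\notin U\}$, are ignored. Suprema of jointly Borel functions over a parameter are measurable for the completed law of $z_1$, and we identify them with Borel versions.

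## A Lemmas on the objective function and boundary crossings

*Proof of Proposition 2.1:* Take $L=1+\sup_{\beta\in U}\|\dot h(\beta)\|$, and let $K(x)$ be the smallest constant that satisfies the second inequality in H\*2. Only D\*1 and $\mathsf EK<\infty$ require proof.

Let $N_n$ count the $x_i$, $i\le n$, that fall in a Borel set of probability $\pi$. The covariance of two of its indicators at lag $m$ is at most $\min(\pi,b_m)\le\pi^{1/\kappa}b_m^{1-1/\kappa}$. The sequence $b_m^{1-1/\kappa}=O(m^{-(\kappa-1)/(\kappa-2)})$ is summable, so
$$\mathsf{var}\,N_n\le An\pi^{1/\kappa}\tag{8}$$
with a constant $A$ that does not depend on the set. This gives D\*1 for indicators, and hence for bounded functions by uniform approximation.

By (3) and the mean value inequality, there is an $M>0$ such that $P(\max_{i\le n}K(x_i)\le M\sqrt n)\ge1/2$ for all large $n$. Apply (8) to the set $\{K>M\sqrt n\}$, with probability $\pi_n$. If $\pi_n>0$, Chebyshev's inequality gives
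$$\tfrac12\le P(N_n=0)\le An^{-1}\pi_n^{1/\kappa-2}.$$
Thus $\pi_n=O(n^{-\kappa/(2\kappa-1)})$. By monotonicity, $P(K>t)=O(t^{-2\kappa/(2\kappa-1)})$ as $t\to\infty$, and so $\mathsf EK<\infty$. □

*Proof of Lemma 2.2:* The equality in (4) is immediate. For the inequality, bound $\min\{r_i^2(\beta),\tau\}$ by $r_i^2(\beta)$ on an optimal set and by $\tau$ off it. Next, for all $\beta\in B$,
$$\sum_{i\in\mathcal H_n}r_i^2(\beta)\ge S_n(\beta)\ge S_n(\hat\beta_n)=\sum_{i\in\mathcal H_n}r_i^2(\hat\beta_n).$$
The left side is differentiable on $U$ and is minimized at the interior point $\hat\beta_n$, which gives (5). □

The first lemma is a standard law of large numbers with an estimated parameter; compare Newey and McFadden (1994, Lemma 4.3).

**Lemma A.1** *Suppose that Assumptions D\* hold.*

*(a) If $\phi(z_1)$ is integrable, then $\mathbb P_n\phi\to\mathsf E\phi$.*

*(b) Let $\phi(z,\theta)$ be Borel, with $\theta$ in a Borel subset of a Euclidean space. Suppose that $\phi$ is dominated by an integrable function of $z$ and is continuous at $\theta^*$ for almost every $z$. Then $\mathbb P_n\phi(z,\theta_n)\to\mathsf E\phi(z,\theta^*)$ for every random sequence $\theta_n\to\theta^*$.*

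*Proof:* (a) For bounded $\phi$, put $\bar\phi(x)=\int\phi(x,e)\,dF(e)$. The variables $\phi(z_i)-\bar\phi(x_i)$ are bounded martingale differences, so their average has variance $O(1/n)$. Assumption D\*1 applies to $\bar\phi$. For integrable $\phi$, approximate by a bounded $\phi'$ and use $\mathsf E|\mathbb P_n(\phi-\phi')|\le\mathsf E|\phi-\phi'|$.

(b) Let $\omega_\eta(z)=\sup_{\|\theta-\theta^*\|\le\eta}|\phi(z,\theta)-\phi(z,\theta^*)|$. Applying (a) to $\phi(z,\theta^*)$ and to $\omega_\eta$ gives
$$|\mathbb P_n\phi(z,\theta_n)-\mathsf E\phi(z,\theta^*)|\le\mathsf E\omega_\eta+o_p(1).$$
By dominated convergence, $\mathsf E\omega_\eta\to0$ as $\eta\downarrow0$. □

In the next two lemmas, Assumptions D\* and H\* hold, $q_n\to q$ is a nonrandom sequence, and
$$\Gamma_n=\{2^jn^{-1/2}:j=0,1,2,\dots\}.$$

**Lemma A.2** *Let $\rho_n\to0$ be random variables with values in $\Gamma_n$. Let $u(x)$ and $v(x)$ be Borel functions with $|u|,|v|\le AL$ for a constant $A$. Then*
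$$T_n(u,v):=\rho_n^{-1}\,\mathbb P_n\big[v\,\{I(\varepsilon\le q_n+\rho_nu)-I(\varepsilon\le q_n)\}\big]\to f(q)\,\mathsf E[uv].$$

*Proof:* Since $F$ is bounded and is continuously differentiable near $q$, there is an $M$ such that $|F(c+t)-F(c)|\le M|t|$ for all $c$ near $q$ and all real $t$. Take $n$ large. For nonrandom $\rho>0$, put
$$\xi_i(\rho)=I(\varepsilon_i\le q_n+\rho u(x_i))-I(\varepsilon_i\le q_n),\qquad\mu_i(\rho)=F(q_n+\rho u(x_i))-F(q_n).$$
Given $\mathcal F_{i-1}$, the variable $\xi_i(\rho)$ has mean $\mu_i(\rho)$ and second moment $|\mu_i(\rho)|\le MA\rho L_i$. Hence the summands of
$$Z_n(\rho)=\rho^{-1}\,\mathbb P_n\big[v\,I(L\le\sqrt n)\,\{\xi(\rho)-\mu(\rho)\}\big]$$
are martingale differences. Because $\sum_{\rho\in\Gamma_n}\rho^{-1}=2\sqrt n$,
$$\mathsf EZ_n^2(\rho_n)\le\sum_{\rho\in\Gamma_n}\mathsf EZ_n^2(\rho)\le\sum_{\rho\in\Gamma_n}\frac{MA^3}{n\rho}\,\mathsf E\big[L^3I(L\le\sqrt n)\big]\le2MA^3\,\mathsf E\big[L^2\min\{1,L/\sqrt n\}\big].\tag{9}$$
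This tends to zero by dominated convergence. Also, $P(\max_{i\le n}L_i>\sqrt n)\le\mathsf E[L^2I(L>\sqrt n)]\to0$. Therefore
$$T_n(u,v)=\rho_n^{-1}\,\mathbb P_n[v\,\mu(\rho_n)]+o_p(1).$$
Finally, consider $v\{F(c+\rho u)-F(c)\}/\rho$ for $c$ near $q$, and give it the value $f(q)uv$ at $\rho=0$. It is dominated by $MA^2L^2$ and is continuous at $(c,\rho)=(q,0)$. Lemma A.1(b) completes the proof. □

We now let the boundary move in a random direction. Given random sequences $\beta_n\to\beta^0$ and $c_n\to q$, put $\Delta_n=\beta_n-\beta^0$. Let $\rho_n$ be the smallest element of $\Gamma_n$ that is at least $|c_n-q_n|+\|\Delta_n\|$. Then
$$\rho_n\le n^{-1/2}+2|c_n-q_n|+2\|\Delta_n\|\to0.\tag{10}$$

**Lemma A.3** *Let $J_1,\dots,J_n$ be any random variables with $I(r_i(\beta_n)<c_n)\le J_i\le I(r_i(\beta_n)\le c_n)$, and put $\nu_i=J_i-I(\varepsilon_i\le q_n)$. Let $v(x,\beta)$ be Borel and continuous in $\beta\in U$, with $|v(x,\beta)|\le L(x)$. Write $v_0=v(x,\beta^0)$. Then*
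$$\mathbb P_n[\nu\,v(x,\beta_n)]=f(q)\big\{\mathsf E[v_0]\,(c_n-q_n)+\mathsf E[v_0\dot h^T]\,\Delta_n\big\}+o_p(\rho_n).$$

*Proof:* Put $a=(1,\dot h^T)^T$ and $t_n=(c_n-q_n,\Delta_n^T)^T/\rho_n$, so that $\|a\|\le2L$ and $\|t_n\|\le1$. The condition on $J_i$ reads
$$I(\varepsilon_i<q_n+\rho_n\hat u_i)\le J_i\le I(\varepsilon_i\le q_n+\rho_n\hat u_i),\qquad\hat u_i=\frac{c_n-q_n+h(x_i,\beta_n)-h(x_i,\beta^0)}{\rho_n}.$$
Fix $0<\eta<\min(1,\delta)$ and a finite $\eta$-net $\mathcal T$ of the closed unit ball of $\mathbb R^{p+1}$. Define
$$\omega=3\eta L+\sup_{\|\beta-\beta^0\|\le\eta}\big\{\|\dot h(\beta)-\dot h\|+|v(x,\beta)-v_0|\big\}\le7L.$$

Suppose that $\rho_n\le\eta$. Choose $t\in\mathcal T$ with $\|t_n-t\|\le\eta$, and put $u=a^Tt$. By the mean value theorem,
$$|\hat u_i|<2L_i,\qquad|\hat u_i-u(x_i)|<\omega(x_i).$$
By the first inequality, both $J_i$ and $I(\varepsilon_i\le q_n)$ lie between the two indicators $I(\varepsilon_i\le q_n\pm2\rho_nL_i)$. By the second, both $J_i$ and $I(\varepsilon_i\le q_n+\rho_nu(x_i))$ lie between the two indicators $I(\varepsilon_i\le q_n+\rho_n(u\pm\omega)(x_i))$. Replacing first $v(x,\beta_n)$ by $v_0$, and then $J$ by $I(\varepsilon\le q_n+\rho_nu)$, we obtain
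$$\begin{aligned}\big|\rho_n^{-1}\mathbb P_n[\nu\,v(x,\beta_n)]-T_n(u,v_0)\big|\le{}&T_n(2L,\omega)-T_n(-2L,\omega)\\&+T_n(u+\omega,L)-T_n(u-\omega,L).\end{aligned}\tag{11}$$

Since $\mathcal T$ is finite, Lemma A.2 applies to all $t\in\mathcal T$ at once. The right side of (11) is thus $6f(q)\mathsf E[L\omega]+o_p(1)$, and $T_n(u,v_0)=f(q)\mathsf E[v_0a^T]t+o_p(1)$. Moreover, $|\mathsf E[v_0a^T](t-t_n)|\le2\eta\,\mathsf EL^2\le\mathsf E[L\omega]$. As $P(\rho_n\le\eta)\to1$, it follows that
$$\big|\rho_n^{-1}\mathbb P_n[\nu\,v(x,\beta_n)]-f(q)\,\mathsf E[v_0a^T]\,t_n\big|\le7f(q)\,\mathsf E[L\omega]+o_p(1).$$
By dominated convergence, $\mathsf E[L\omega]\to0$ as $\eta\downarrow0$. □

## B Proof of asymptotic linearity

*Proof of Theorem 3.1:* Write $r_i=r_i(\beta_n)$, and let $c_n$ be the $h_n$th smallest $|r_i|$. For large $n$, define $q_n$ by $2F(q_n)-1=h_n/n$. Since $2F(q)-1=\lambda$ and $f(q)>0$, we have $q_n\to q>0$.

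For fixed $c>0$, the function $I(|r(\beta)|\le c)$ is continuous at $\beta^0$ unless $|\varepsilon|=c$. Lemma A.1(b) gives $\mathbb P_nI(|r|\le c)\to2F(c)-1$. This limit is below $\lambda$ for $c<q$ and above $\lambda$ for $c>q$. Hence $c_n\to q$, and we may assume that $c_n>0$. Define $\Delta_n$ and $\rho_n$ as before Lemma A.3.

We compare the actual weights $\hat w_i=I(i\in\mathcal H_n)$ with $w_i=I(|\varepsilon_i|\le q_n)$. For $s=\pm1$, put
$$J_i^s=1-I(i\notin\mathcal H_n,\ sr_i>0),\qquad\nu_i^s=J_i^s-I(s\varepsilon_i\le q_n).$$
Then $I(sr_i<c_n)\le J_i^s\le I(sr_i\le c_n)$, and
$$\hat w_i=w_i+\nu_i^++\nu_i^-.\tag{12}$$
By symmetry, the reflected model $-y_i=-h(x_i,\beta^0)-\varepsilon_i$ satisfies the same assumptions with the same $F$. Applying Lemma A.3 to both models gives, for every $v$ allowed there,
$$\mathbb P_n[\nu^sv(x,\beta_n)]=f(q)\big\{\mathsf E[v_0]\,(c_n-q_n)+s\,\mathsf E[v_0\dot h^T]\,\Delta_n\big\}+o_p(\rho_n).\tag{13}$$

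**1. The threshold.** Average (12) and use (13) with $v=1$. The terms in $\Delta_n$ cancel, which leaves
$$h_n/n-\mathbb P_nw=2f(q)(c_n-q_n)+o_p(\rho_n).$$
The left side is $O_p(n^{-1/2})$, because $\sum_iw_i$ is binomial with mean $h_n$. Thus $c_n-q_n=O_p(n^{-1/2})+o_p(\rho_n)$, and (10) yields
$$\rho_n=O_p\big(\|\Delta_n\|+n^{-1/2}\big).\tag{14}$$

**2. Observations that cross a boundary.** Put $d_i=\varepsilon_i-r_i$, so that $|d_i|\le L_i\|\Delta_n\|$. If $\nu_i^s\ne0$, then $s\varepsilon_i$ lies between $q_n$ and $c_n+sd_i$. Equivalently, $sr_i$ lies between $q_n-sd_i$ and $c_n$. Both $s\varepsilon_i$ and $sr_i$ are then within $\rho_nL_i$ of $q_n$. Consequently,
$$\big\|\mathbb P_n[\nu^s(r-sq_n)\dot h(\beta_n)]\big\|\le\rho_n\,\mathbb P_n\big[L^2I(|s\varepsilon-q_n|\le\rho_nL)\big]=o_p(\rho_n).$$
The last step is Lemma A.1(b) with $(q_n,\rho_n)\to(q,0)$, which applies because $P(s\varepsilon=q)=0$. Now use (13) for each coordinate of $\dot h(x,\beta)$. This time the terms in $c_n-q_n$ cancel:
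$$\begin{aligned}\mathbb P_n[(\nu^++\nu^-)\,r\,\dot h(\beta_n)]&=q_n\,\mathbb P_n[(\nu^+-\nu^-)\,\dot h(\beta_n)]+o_p(\rho_n)\\&=2qf(q)\,Q_h\Delta_n+o_p(\rho_n).\end{aligned}\tag{15}$$

**3. The fixed subsample.** For $\beta\in U$, Assumptions H\* give
$$\begin{aligned}r(\beta)\dot h(\beta)-\varepsilon\dot h&=\varepsilon\{\dot h(\beta)-\dot h\}-\{h(x,\beta)-h(x,\beta^0)\}\,\dot h(\beta)\\&=(\varepsilon\ddot h-\dot h\dot h^T)(\beta-\beta^0)+\|\beta-\beta^0\|\,R(z,\beta),\end{aligned}$$
where $R(z,\beta)\to R(z,\beta^0)=0$ as $\beta\to\beta^0$. Both $R$ and $\varepsilon\ddot h-\dot h\dot h^T$ are bounded in norm by $2(|\varepsilon|K+L^2)$. After multiplication by $I(|\varepsilon|\le c)$ with $c\le q+1$, they therefore have an integrable envelope. Lemma A.1(b) at $(c,\beta)=(q,\beta^0)$, together with the independence and symmetry of the errors, shows that
$$\mathbb P_n[wR(z,\beta_n)]\to0,\qquad\mathbb P_n[w(\varepsilon\ddot h-\dot h\dot h^T)]\to-\lambda Q_h.$$
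Hence
$$\mathbb P_n[w\,r\,\dot h(\beta_n)]=\mathbb P_n[w\varepsilon\dot h]-\lambda Q_h\Delta_n+o_p(\|\Delta_n\|).\tag{16}$$
By symmetry again, the vectors $w_i\varepsilon_i\dot h(x_i,\beta^0)-\psi_i$ are martingale differences. For large $n$, their second moments are at most $(q+1)^2\,|h_n/n-\lambda|\,\mathsf EL^2\to0$. So $\mathbb P_n[w\varepsilon\dot h]=\mathbb P_n\psi+o_p(n^{-1/2})$.

By (12), adding (15) and (16) gives the left side of (6). The remainder has the stated order by (14). □

## C Proof of consistency and asymptotic normality

*Proof of Theorem 4.1:* Let $c>q$. With probability tending to one, at least $h_n$ errors satisfy $|\varepsilon_i|\le c$, and then $S_n(\beta^0)/n\le\mathbb P_n[\varepsilon^2I(|\varepsilon|\le c)]$. Since $c$ can be arbitrarily close to $q$, Lemma A.1(a) gives
$$S_n(\beta^0)/n\le S(\beta^0)+o_p(1).\tag{17}$$

Fix $\beta\in B\setminus\{\beta^0\}$ and put $\tau=G_\beta^{-1}(\lambda)$. The function $G_\beta$ is continuous, because $\varepsilon_1$ has no atoms and is independent of $x_1$. Therefore
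$$\mathsf E\min\{r^2(\beta),\tau\}-(1-\lambda)\tau=S(\beta)>S(\beta^0).$$
By bounded convergence, there is an open ball $W$ around $\beta$ such that $\phi=\inf_{b\in W\cap B}\min\{r^2(b),\tau\}$ still satisfies $\mathsf E\phi-(1-\lambda)\tau>S(\beta^0)$. By (4) and Lemma A.1(a),
$$\inf_{b\in W\cap B}S_n(b)/n\ \ge\ \mathbb P_n\phi-(1-h_n/n)\tau\ \to\ \mathsf E\phi-(1-\lambda)\tau.$$
Comparison with (17) shows that $P(\hat\beta_n\in W)\to0$. For each $\eta>0$, finitely many such balls cover the compact set $\{\beta\in B:\|\beta-\beta^0\|\ge\eta\}$. □

*Proof of Theorem 4.2:* Put $\Delta_n=\hat\beta_n-\beta^0$. By Theorem 4.1, equation (5) holds with probability tending to one and Theorem 3.1 applies. Thus
$$C_\lambda Q_h\Delta_n=\mathbb P_n\psi+o_p\big(\|\Delta_n\|+n^{-1/2}\big).\tag{18}$$
The $\psi_i$ are identically distributed, square-integrable martingale differences, so $\mathbb P_n\psi=O_p(n^{-1/2})$. Since $C_\lambda Q_h$ is invertible, (18) gives $(1-o_p(1))\|\Delta_n\|=O_p(n^{-1/2})$. The remainder in (18) is therefore $o_p(n^{-1/2})$, which proves (7).

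We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). Let $\zeta_i$ be square-integrable martingale differences with respect to $\mathcal F_i$. Suppose that, for a constant $\sigma^2$ and every $\eta>0$,
$$\frac1n\sum_{i=1}^n\mathsf E[\zeta_i^2\mid\mathcal F_{i-1}]\to\sigma^2,\qquad\frac1n\sum_{i=1}^n\mathsf E\big[\zeta_i^2I(|\zeta_i|>\eta\sqrt n)\big]\to0.$$
Then $n^{-1/2}\sum_{i\le n}\zeta_i$ converges in distribution to $N(0,\sigma^2)$.

Take $\zeta_i=t^T\psi_i$ with $t\in\mathbb R^p$. The first average equals $\sigma_\lambda^2\,\mathbb P_n[(t^T\dot h)^2]$, which tends to $\sigma_\lambda^2\,t^TQ_ht$ by Lemma A.1(a). The second equals $\mathsf E[\zeta_1^2I(|\zeta_1|>\eta\sqrt n)]$, which tends to zero. By the Cramér–Wold device, $\sqrt n\,\mathbb P_n\psi$ converges in distribution to $N(0,\sigma_\lambda^2Q_h)$. Since $\mathsf{var}(\psi_1)=\sigma_\lambda^2Q_h$, the remaining assertions follow from (7). □

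[^1]: Independence of $\varepsilon_i$ from $x_i$ alone cannot be what is meant. Consider a linear model with normal errors and $x_i=\operatorname{sgn}\varepsilon_{i-1}+\operatorname{sgn}\varepsilon_{i+1}$. The summands in (7) are then positively correlated at lag one and uncorrelated at longer lags, so the representation (7) and the variance $V_\lambda$ cannot both hold.
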